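# Linear Lebesgue constants for the weak greedy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** For an almost greedy basis, the Chebyshev version of the weak thresholding greedy algorithm is near-optimal, however conditional the basis is. We ask whether its best approximation step can be replaced by a linear operator depending on the selected set. For $1\le p<\infty$, $p\ne2$, we construct almost greedy bases of $\ell_p$ for which the best such operators are, up to a constant, no better than the coordinate projections. For a fixed weakness parameter their Lebesgue constants grow like $(\log n)^\alpha$, with any prescribed $\alpha\in(0,1)$, or $\alpha\in(0,1]$ if $p=1$. No larger exponent is possible. Among the spaces with a symmetric basis, only $c_0$ and $\ell_2$ allow the replacement for every almost greedy basis. We also show that the additive estimate for the usual Lebesgue constant, in terms of projection norms and the weakness parameter, has no analogue for the linear one.

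**Keywords** Weak greedy algorithm · Chebyshev greedy algorithm · Lebesgue constant · Projection constant

**Mathematics Subject Classification** Primary 46B15; Secondary 41A65 · 46B07

## 1 Introduction

This paper measures what is lost when the minimization in the Chebyshev weak greedy algorithm is replaced by a linear map.

All spaces are real, and *basis* means seminormalized Schauder basis. Given a basis $(e_i)$ of $X$, we identify $x\in X$ with its coefficient sequence $(x(i))$. For a finite set $A$ we put $X_A=\operatorname{span}[e_i:i\in A]$ and $\mathbf 1_A=\sum_{i\in A}e_i$, and we denote the coordinate projection onto $X_A$ by $P_A$. The error of best $n$-term approximation is
$$\sigma_n(x)=\inf_{|A|\le n}\operatorname{dist}(x,X_A).$$

Let $0<t\le1$. A finite set $A$ is *$t$-greedy* for $x$ if $|x(i)|\ge t|x(j)|$ whenever $i\in A$ and $j\notin A$. For $t=1$ we say *greedy*. The basis is *quasi-greedy* if $\|P_Ax\|\lesssim\|x\|$ for all $x$ and all greedy sets $A$ of $x$. It is *democratic* if $\|\mathbf 1_A\|\approx\|\mathbf 1_B\|$ for $|A|=|B|$, and *almost greedy* if it has both properties (see [7]). Implicit constants never depend on $n$ or $t$.

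The *Lebesgue constant* $\mathbf L(n,t)$ and the *Chebyshevian Lebesgue constant* $\mathbf L_{\rm ch}(n,t)$ are the least constants such that
$$\|x-P_Ax\|\le\mathbf L(n,t)\sigma_n(x),\qquad \operatorname{dist}(x,X_A)\le\mathbf L_{\rm ch}(n,t)\sigma_n(x)$$
whenever $A$ is $t$-greedy for $x$ and $|A|=n$. Put $\mathbf k(n)=\sup_{|A|\le n}\|P_A\|$. For an almost greedy basis, the estimates of Dilworth, Kutzarova and Oikhberg [8, Theorems 3.1 and 4.1] give
$$\mathbf L(n,t)\approx\mathbf k(n)+t^{-1},\qquad\mathbf L_{\rm ch}(n,t)\approx t^{-1}.\tag{1.1}$$

Thus the Chebyshev step removes the effect of conditionality. It has two advantages over $P_A$: it may change the selected coefficients, and it may do so nonlinearly. In a Hilbert space the first advantage suffices. Is the second one needed elsewhere?

To make the question precise, define the *linear Lebesgue constant* $\mathbf L_{\rm lin}(n,t)$ as the infimum of all $C$ with the following property. For each $A$ with $|A|=n$ there is a bounded linear operator $R_A:X\to X_A$ such that
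$$\|x-R_Ax\|\le C\sigma_n(x)\quad\text{whenever $A$ is $t$-greedy for $x$.}\tag{1.2}$$
Clearly $\mathbf L_{\rm ch}\le\mathbf L_{\rm lin}\le\mathbf L$. The associated parameter of the basis is
$$\boldsymbol\lambda(n)=\sup_{|A|=n}\lambda(X_A,X)\le\mathbf k(n),$$
where $\lambda(F,X)$ is the infimum of the norms of all projections from $X$ onto $F$. It matters that exactly $n$ terms are used: for an almost greedy basis, $2n$ steps of the ordinary greedy algorithm already give an error $\lesssim\sigma_n(x)$ [7].

The boundedness of $\mathbf L_{\rm ch}(n,1)$ for almost greedy bases was proved in [6], and the role of $\mathbf k(n)$ in $\mathbf L(n,1)$ was identified in [10]. General bases are treated in [1,5]. Every quasi-greedy basis has $\mathbf k(n)\lesssim\log(en)$ [6,10]. In $\ell_p$, $1<p<\infty$, it has $\mathbf k(n)\lesssim(\log(en))^\alpha$ for some $\alpha<1$ [11, Theorem 5.1]. These bounds are sharp [2,10,11]. However, those lower bounds concern one particular projection onto $X_A$, whereas we must deal with all of them. We know of no earlier estimates of $\boldsymbol\lambda(n)$ for quasi-greedy bases. For the Lindenstrauss basis, a standard example with $\mathbf k(n)\approx\log(en)$, it turns out to be bounded (Proposition 3.3). For the bases given by the construction of [6], recalled in Sect. 2, it is $O(\sqrt{\log n})$ (Remark 3.4).

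Section 2 contains two auxiliary lemmas. In Sect. 3 we observe that almost greedy bases satisfy
$$\boldsymbol\lambda(n)+t^{-1}\lesssim\mathbf L_{\rm lin}(n,t)\lesssim t^{-1}\boldsymbol\lambda(n).\tag{1.3}$$
Our main result is Theorem 4.1. For $1\le p<\infty$, $p\neq2$, it provides almost greedy bases of $\ell_p$ with
$$\mathbf L_{\rm lin}(n,t)\approx\mathbf L(n,t)\approx(\log(en))^\alpha+t^{-1},$$
for every $\alpha>0$ permitted by the above bounds on $\mathbf k(n)$. These bases attain the left side of (1.3). In Sect. 5 we construct a basis for which $\boldsymbol\lambda(n)\to\infty$ and the right side is attained up to a factor of order $\log(e\boldsymbol\lambda(n))$, for $t\ge(\log(en))^{-1/4}$. In Sect. 6 we characterize $c_0$ and $\ell_2$ among the spaces with a symmetric basis.

## 2 Preliminary results

We call $\tau>0$ a *threshold* for a greedy set $A$ of $x$ if $|x|\ge\tau$ on $A$ and $|x|\le\tau$ off $A$. A nonempty greedy set without a threshold contains $\operatorname{supp}x$, so such sets can be ignored when we check quasi-greediness.

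Suppose that a finite or infinite basis is quasi-greedy, with $\|\mathbf 1_A\|\approx|A|^{1/p}$. By [7, Lemmas 2.1 and 2.2],
$$\|y\|\lesssim\|y\|_\infty|\operatorname{supp}y|^{1/p},\qquad|\{i:|y(i)|\ge\tau\}|\lesssim(\|y\|/\tau)^p.\tag{2.1}$$
An $\ell_p$-sum of such bases, with uniform constants, is a basis of the same kind, because a greedy set meets each summand in a greedy set.

We next recall the construction of Dilworth, Kalton and Kutzarova [6]; see also [2]. Let $S$ be a sequence space whose unit vectors form a normalized, 1-unconditional, 1-symmetric basis, and put $\varphi(k)=\|\mathbf 1_{[1,k]}\|_S$. Then $\varphi(k)$ and $k/\varphi(k)$ are nondecreasing, averaging projections are contractive, and $\|y\|_1\le k\varphi(k)^{-1}\|y\|_S$ if $|\operatorname{supp}y|\le k$ (see [15, Section 3.a]).

Let $(z_j)$ be a finite or infinite basis of a space $Z$. Take consecutive intervals $\Delta_j$, called *cells*, whose sizes $N_j$ satisfy $\varphi(N_{j+1})\ge\rho\varphi(N_j)$ for some $\rho>1$. Let $E$ be the operator of averaging over the cells. For finitely supported $x$ on $\bigcup_j\Delta_j$, put
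$$c_j(x)=\frac{\varphi(N_j)}{N_j}\sum_{i\in\Delta_j}x(i),\qquad\|x\|_Y=\|x-Ex\|_S+\Big\|\sum_jc_j(x)z_j\Big\|_Z.$$
The completion $Y$ is isometric to $\ker E\oplus_1Z$, where $\ker E\subset S$. We prove the following version of the results of [2,6] because we need uniform constants.

**Lemma 2.1** *The unit vectors form a quasi-greedy basis of $Y$, and $\|\mathbf 1_A\|_Y\approx\varphi(|A|)$. Moreover, $\|P_A\|\lesssim1$ if $A$ meets only cells of size at least $|A|$. The constants depend only on $\rho$, on the basis constant of $(z_j)$, and on the upper and lower bounds for $\|z_j\|$.*

*Proof* The projections onto $\Delta_1\cup\dots\cup\Delta_j$ are uniformly bounded, and $\|\cdot\|_Y\approx\|\cdot\|_S$ on each cell. Hence the unit vectors form a basis. If $y$ is supported on at most $N_l$ points of $\bigcup_{j\ge l}\Delta_j$, then
$$\sum_j|c_j(y)|\le\frac{\varphi(N_l)}{N_l}\|y\|_1\le\|y\|_S,\quad\text{and so}\quad\|y\|_Y\lesssim\|y\|_S.\tag{2.2}$$
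The cells with $N_j<|A|$ contribute to $\|\mathbf 1_A\|_Y$ at most a multiple of $\sum_{N_j<|A|}\varphi(N_j)\lesssim\varphi(|A|)$. Applying (2.2) to the other cells, we get $\|\mathbf 1_A\|_Y\lesssim\varphi(|A|)$.

Now let $\|x\|_Y=1$. There is a constant $C_0\ge1$ such that $|Ex|\le C_0/\varphi(N_j)$ on $\Delta_j$. If $A$ meets only cells of size at least $|A|$, then $\|P_Ax\|_S\le1+C_0$, and (2.2) gives $\|P_Ax\|_Y\lesssim1$.

Suppose instead that $A$ is greedy for $x$, with threshold $\tau$. Let $L$ be the union of the cells with $\tau\varphi(N_j)\le2C_0$. Summing a geometric series gives $\|P_{L\setminus A}x\|_Y\lesssim1$ and $\tau\varphi(|L|)\lesssim1$. On $A\setminus L$ we have $|Ex|<\tau/2$, hence $|x|\le2|x-Ex|$. Therefore
$$\tau\varphi(|A\setminus L|)\le\|P_{A\setminus L}x\|_S\le2.$$
In particular, every cell outside $L$ has more than $|A\setminus L|$ points, so $\|P_{A\setminus L}x\|_Y\lesssim1$ by (2.2). Since $P_A=P_L-P_{L\setminus A}+P_{A\setminus L}$, the basis is quasi-greedy.

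We have also shown that $\tau\varphi(|A|)\lesssim1$. For $x=\mathbf 1_A/\|\mathbf 1_A\|_Y$ this is the lower estimate for $\|\mathbf 1_A\|_Y$. □

The second lemma supplies two norms which behave in opposite ways on constant vectors. The pairing of the weights $|s|^{\pm\gamma}$ is taken from [11, Proposition 3.10]; it also appears in [8, Remark 3.9]. We write $p'$ for the exponent conjugate to $p$.

**Lemma 2.2** *Let $1\le p<2$ and $\kappa=2/p-1$. Let $\gamma=1$ if $p=1$, and $\kappa<\gamma<1$ if $p>1$. For every $J$ there are norms $|\cdot|_+$ and $|\cdot|_-$ on $\mathbb R^J$ with the following properties, the constants being independent of $J$.*

1. *Both spaces are isometric to $\ell_1^J$ if $p=1$, and to $\ell_2^J$ if $p>1$. In both, the unit vectors have norm $\approx1$ and basis constant $\lesssim1$.*
2. $J^{-(\gamma+\kappa)/2}\|c\|_p\lesssim|c|_+\lesssim|c|_-\lesssim J^{(\gamma-\kappa)/2}\|c\|_p$.
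3. $|(1,\dots,1)|_+\lesssim J^{(1-\gamma)/2}$ *and* $|\sum_jc_j|\lesssim J^{(1-\gamma)/2}|c|_-$.

*Proof* For $p=1$ take $|c|_+=\sum_{j=1}^J|c_j-c_{j+1}|$, with $c_{J+1}=0$, and $|c|_-=\|c\|_1$. All the assertions are immediate.

For $p>1$ put $\hat c(s)=\sum_jc_je^{ijs}$ and
$$|c|_\pm^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat c(s)|^2\,|s/\pi|^{\pm\gamma}\,ds.$$
The Riesz projection is bounded for these weights [3], which gives (1). Also $|c|_+\le|c|_-$ and $|\langle c,c'\rangle|\le|c|_+|c'|_-$. Since
$$|(1,\dots,1)|_+^2\lesssim\int_0^\pi\min\{J,s^{-1}\}^2s^\gamma\,ds\lesssim J^{1-\gamma},$$
we obtain (3).

Split the integral defining $|c|_-^2$ at $|s|=1/J$. As $2/p'+\kappa=1$, the Hölder and Hausdorff–Young inequalities yield
$$|c|_-^2\lesssim J^{\gamma-1}\|c\|_1^2+\|\hat c\|_{p'}^2\Big(\int_{1/J}^\pi s^{-\gamma/\kappa}\,ds\Big)^\kappa\lesssim J^{\gamma-\kappa}\|c\|_p^2.$$
The same splitting gives $|c|_-\lesssim J^{\gamma/2}\|c\|_2$, so $\|c\|_2\lesssim J^{\gamma/2}|c|_+$ by duality. Together with $\|c\|_p\le J^{\kappa/2}\|c\|_2$, this proves (2). □

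## 3 The linear Lebesgue constant

**Theorem 3.1** *For any basis,*
$$\max\{\boldsymbol\lambda(n)-1,\ \mathbf L_{\rm ch}(n,t)\}\le\mathbf L_{\rm lin}(n,t)\le(1+\boldsymbol\lambda(n))\,\mathbf L_{\rm ch}(n,t).$$
*In particular, almost greedy bases satisfy (1.3).*

The lower estimate rests on a lemma whose test vectors are of the kind used in [10, Proposition 3.3] and [8, Lemma 3.2].

**Lemma 3.2** *Suppose that $|A|=n$ and that $R_A$ satisfies (1.2). Then $R_A$ is a projection onto $X_A$, and $\|I-R_A\|\le C$. If $B\subset A$, $D\cap A=\emptyset$ and $|B|=|D|$, then $\|(I-R_A)\mathbf 1_D\|\le Ct\|\mathbf 1_B\|$.*

*Proof* If $x\in X_A$, then $A$ is $t$-greedy for $x$ and $\sigma_n(x)=0$, so $R_Ax=x$. For any $x\in X$ and large $s$, the set $A$ is greedy for $x+s\mathbf 1_A$. Hence
$$\|(I-R_A)x\|=\|(I-R_A)(x+s\mathbf 1_A)\|\le C\sigma_n(x+s\mathbf 1_A)\le C\|x\|.$$
Finally, $A$ is $t$-greedy for $x=t\mathbf 1_A+\mathbf 1_D$, and $\sigma_n(x)\le t\|\mathbf 1_B\|$ because $|(A\setminus B)\cup D|=n$. □

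*Proof (Theorem 3.1)* The lower estimate follows from Lemma 3.2. The upper one is Lebesgue's lemma: a projection $Q$ onto $X_A$ satisfies $\|x-Qx\|\le(1+\|Q\|)\operatorname{dist}(x,X_A)$. For (1.3), use (1.1). □

A linear step can be as good as the Chebyshev step, even for a basis with the largest possible growth of $\mathbf k(n)$. Let $(\delta_i)$ be the unit vectors of $\ell_1$. The Lindenstrauss sequence $e_i=\delta_i-\frac12(\delta_{2i}+\delta_{2i+1})$ is an almost greedy basis of its closed span, with $\mathbf k(n)\approx\log(en)$; see [9] and [10, Section 6].

**Proposition 3.3** *For the Lindenstrauss basis, $\boldsymbol\lambda(n)\le2$ and $\mathbf L_{\rm lin}(n,t)=\mathbf L_{\rm ch}(n,t)$.*

*Proof* Given a finite $A$, put $\Pi\delta_i=\delta_i$ for $i\notin A$. For $i\in A$ define $\Pi\delta_i=\frac12(\Pi\delta_{2i}+\Pi\delta_{2i+1})$ by downward induction. Then $\Pi$ is a contraction on $\ell_1$ which vanishes on $X_A$. For $i\in A$,
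$$(I-\Pi)\delta_i=e_i+\tfrac12(I-\Pi)(\delta_{2i}+\delta_{2i+1}),$$
so, by downward induction again, $R_A=I-\Pi$ takes its values in $X_A$. For all $y\in X_A$ we have $\|x-R_Ax\|=\|\Pi(x-y)\|\le\|x-y\|$. □

*Remark 3.4* The bases of Lemma 2.1 satisfy $\boldsymbol\lambda(n)\lesssim\sqrt{\log(en)}$. To see this, let $|A|=n$, let $A'$ be the part of $A$ in the cells of size at least $n$, and put $A''=A\setminus A'$. Let $E''$ average over the nonempty sets $A''\cap\Delta_j$, of which there are $O(\log(en))$. The operator $(I-E'')P_{A''}$ annihilates the range of $E$ and takes its values in $\ker E$, so its norm is at most 2. Thus $P=P_{A'}+(I-E'')P_{A''}$ is a projection of norm $\lesssim1$ onto a subspace of codimension $O(\log(en))$ in $Y_A$.

By the Kadets–Snobar theorem [13], $\lambda(F,Y)\le\sqrt{\dim F}$ for finite dimensional $F$. Hence there is a projection $P'$ onto $Y_A\cap\ker P$ of norm $\lesssim\sqrt{\log(en)}$, and $P+P'(I-P)$ is the required projection onto $Y_A$.

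## 4 The linear Lebesgue constant in $\ell_p$

**Theorem 4.1** *Let $1\le p<\infty$, $p\ne2$. Let $0<\alpha<1$, or $0<\alpha\le1$ if $p=1$. Then $\ell_p$ has an almost greedy basis with $\boldsymbol\lambda(n)\approx\mathbf k(n)\approx(\log(en))^\alpha$. For this basis, and all $n\in\mathbb N$ and $t\in(0,1]$,*
$$\mathbf L_{\rm lin}(n,t)\approx\mathbf L(n,t)\approx(\log(en))^\alpha+t^{-1},\qquad\mathbf L_{\rm ch}(n,t)\approx t^{-1}.$$

We couple many copies of the spaces of Lemma 2.1 by a Hadamard matrix. One coordinate subspace then behaves like the graph of that matrix, and is badly complemented. The main task is to show that the coupling preserves quasi-greediness, although the cell sizes only double from one level to the next.

Until the proof of the theorem we assume $1\le p<2$. We take $\kappa$, $\gamma$ and $|\cdot|_\pm$ from Lemma 2.2, and put $\theta=1-p/2$. Implicit constants depend only on $p$ and $\gamma$.

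Fix $J,N\in\mathbb N$, and let $d$ be the least power of 2 with $d^\kappa\ge J^2$. Let $W$ be the symmetric $d\times d$ Walsh matrix, so that its entries are $\pm1$ and $W^2=dI$. The operator $T=d^{-1/p}W$ satisfies
$$\|Tv\|_p\le d^{1/p-1/2}\|Tv\|_2=\|v\|_2\le\|v\|_p.\tag{4.1}$$

For $1\le j\le J$ and $1\le g\le d$, take disjoint cells $\Delta^+_{j,g}$ and $\Delta^-_{j,g}$ with
$$|\Delta^+_{j,g}|=n_j:=2^jdN,\qquad|\Delta^-_{j,g}|=n_j/d.$$
Put $\Omega_j^\pm=\bigcup_g\Delta^\pm_{j,g}$, and note that $|\Omega_j^-|=n_j$. We call $\Omega_j=\Omega_j^+\cup\Omega_j^-$ the $j$th *level*. Let $\Omega^\pm=\bigcup_j\Omega_j^\pm$ and $\Omega=\Omega^+\cup\Omega^-$, and order $\Omega$ level by level. As before, $E$ averages over the cells.

For $x\in\mathbb R^\Omega$ write $x_j=P_{\Omega_j}x$. Let $a_j(x),b_j(x)\in\mathbb R^d$ be the vectors whose $g$th entries are $|\Delta|^{-1/p'}\sum_{i\in\Delta}x(i)$, with $\Delta=\Delta^+_{j,g}$ and $\Delta=\Delta^-_{j,g}$ respectively. For a family $a=(a_j)_{j\le J}$ in $\mathbb R^d$, set
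$$\|a\|_\pm=\Big(\sum_{g=1}^d\big|(a_j(g))_{j\le J}\big|_\pm^p\Big)^{1/p}.$$
The uncoupled norm is
$$\|x\|_0=\|x-Ex\|_p+\|a(x)\|_++\|b(x)\|_-.$$
It is equivalent to the norm of an $\ell_p$-sum of $2d$ spaces from Lemma 2.1, with $S=\ell_p$ and $\rho=2^{1/p}$. So the unit vectors are quasi-greedy for $\|\cdot\|_0$, we have $\|\mathbf 1_A\|_0\approx|A|^{1/p}$, and (2.1) holds for this norm.

Let $\Theta x$ be the vector which is supported on $\Omega^-$, is constant on cells, and has $b_j(\Theta x)=Ta_j(x)$ for all $j$. Then $\Theta^2=0$. Our building block $Y(J,N)$ is $\mathbb R^\Omega$ with the norm
$$\|x\|=\|x-\Theta x\|_0=\|x-Ex\|_p+\|a(x)\|_++\big\|(b_j(x)-Ta_j(x))_j\big\|_-.\tag{4.2}$$

By (4.1), $\Theta$ is a contraction for $\|\cdot\|_p$. Since $(I-\Theta)^{-1}=I+\Theta$, we have $\|x-\Theta x\|_p\approx\|x\|_p$. By Lemma 2.2(1), both $\|\cdot\|_0$ and $\|\cdot\|$ are therefore equivalent to $\|\cdot\|_p$ on each level, and the projections onto $\Omega_1\cup\dots\cup\Omega_j$ are uniformly bounded for both norms. Thus the unit vectors form a basis of $Y(J,N)$ with uniform constants. Also, for some constant $C_0\ge1$,
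$$\|a_j(x)\|_p\le\|x_j\|_p\le C_0\|x\|,\qquad\|x\|_0\lesssim\sum_j\|x_j\|_p.\tag{4.3}$$
From (4.1) and (4.3) we obtain
$$\|\Theta x\|_0\lesssim\sum_j\|a_j(x)\|_2,\qquad\|(\Theta x)_j\|_2=n_j^{1/2-1/p}\|a_j(x)\|_2.\tag{4.4}$$
Finally, the inequalities $\|a\|_2\le\|a\|_\infty^\theta\|a\|_p^{p/2}$ and $\|a\|_2\le\|a\|_1$ give
$$\|a_j(x)\|_2\le\big(n_j^{1/p}\|x\|_\infty\big)^\theta\|x_j\|_p^{p/2},\qquad\|a_j(x)\|_2\le n_j^{-1/p'}\|P_{\Omega_j^+}x\|_1.\tag{4.5}$$

The next lemma is essentially an estimate for the commutator of $\Theta$ with thresholding. The splitting in its proof is in the spirit of the commutator estimates of real interpolation [12].

**Lemma 4.2** *The basis of $Y(J,N)$ is quasi-greedy, and $\|\mathbf 1_A\|\approx|A|^{1/p}$, with constants independent of $J$ and $N$.*

*Proof* Let $\|x\|=1$, and let $A$ be greedy for $x$ with threshold $\tau$. Put $v=\Theta x$ and $y=x-v$. Then $\|y\|_0=1$, and $y=x$ on $\Omega^+$.

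The numbers $s_j=\tau n_j^{1/p}$ increase geometrically. Call $j$ *low* if $s_j\le2C_0$, and *high* otherwise. Let $L$ and $H$ be the unions of the low and of the high levels, and put $L^-=L\cap\Omega^-$, $H^-=H\cap\Omega^-$. Since $P_{L^-}x=P_{L^-}y+\Theta P_Lx$, we have
$$(I-\Theta)P_Ax=P_{A\cap\Omega^+}y+P_{L^-}y-P_{L^-\setminus A}x+\Theta P_{L\setminus A}x-\Theta P_{A\cap H}x+P_{A\cap H^-}x.$$
We show that each of the six terms is $O(1)$ in the norm $\|\cdot\|_0$.

The first term is a greedy sum of $P_{\Omega^+}y$, and the second is the restriction of $P_{\Omega^-}y$ to an initial set of levels. Both are therefore bounded. For the third and fourth terms, recall that $|x|\le\tau$ off $A$ and that $|\Omega_j^-|=n_j$. By (4.3)–(4.5),
$$\|P_{L^-\setminus A}x\|_0\lesssim\sum_{j\text{ low}}s_j\lesssim1,\qquad\|\Theta P_{L\setminus A}x\|_0\lesssim\sum_{j\text{ low}}s_j^\theta\lesssim1.$$

For the fifth term, let $A'=A\cap H\cap\Omega^+$. If $j$ is high, then $|Ex|\le C_0n_j^{-1/p}<\tau/2$ on $\Omega_j^+$, and $n_j^{-1/p'}\le\tau^{p-1}$. Hence $\tau\le|x|\le2|x-Ex|$ on $A'$. By (4.4) and (4.5),
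$$\|\Theta P_{A\cap H}x\|_0\lesssim\tau^{p-1}\|P_{A'}x\|_1\le\|P_{A'}x\|_p^p\le2^p.$$

For the sixth term, (4.3) and (4.4) give $\|v_j\|_2\le C_0(\tau/s_j)^\theta$, so
$$\sum_{j\text{ high}}\|v_j\|_2\lesssim\tau^\theta.\tag{4.6}$$
Put
$$B=\{i\in H^-:|y(i)|\ge\tau/2\},\qquad D=\{i\in H^-:|v(i)|\ge\tau/2\},\qquad U=B\cup D.$$
We have $|B|\lesssim\tau^{-p}$ by (2.1), and $|D|\lesssim\tau^{2\theta-2}=\tau^{-p}$ by (4.6). As $A\cap H^-\subset U$,
$$P_{A\cap H^-}x=P_By+P_{D\setminus B}y-P_{U\setminus A}x+P_Uv.$$
Here $P_By$ is a greedy sum of $P_{H^-}y$, so it is bounded. The next two vectors have entries of modulus at most $\tau$ and supports of size $\lesssim\tau^{-p}$, so they are bounded by (2.1). By (4.3), Hölder's inequality and (4.6),
$$\|P_Uv\|_0\lesssim|U|^{1/p-1/2}\sum_{j\text{ high}}\|v_j\|_2\lesssim\tau^{-\theta}\tau^\theta=1.$$
This proves that $\|P_Ax\|\lesssim1$.

Applying (2.1) to $y$ once more, we get
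$$|A|\le|A\cap\Omega^+|+|L^-|+|U|\lesssim\tau^{-p}.$$
For $x=\mathbf 1_A/\|\mathbf 1_A\|$ this says that $\|\mathbf 1_A\|\gtrsim|A|^{1/p}$. For the converse let $|A|=k$. Use the first inequality of (4.5) when $n_j\le k$, and the second when $n_j>k$. Then
$$\|\mathbf 1_A\|\le\|\mathbf 1_A\|_0+\|\Theta\mathbf 1_A\|_0\lesssim k^{1/p}+k^{1/2}\sum_{n_j\le k}n_j^{1/p-1/2}+k^{-1/p'}k\lesssim k^{1/p}.\qquad\square$$

**Lemma 4.3** *In $Y(J,N)$ we have $\|P_A\|\lesssim J^\gamma$ for every $A$, and $\|P_A\|\lesssim1$ if $|A|\le N$.*

*Proof* By Lemma 2.2(2) and the equivalence $\|x-\Theta x\|_p\approx\|x\|_p$,
$$J^{-(\gamma+\kappa)/2}\|x\|_p\lesssim\|x\|\lesssim J^{(\gamma-\kappa)/2}\|x\|_p.$$
This gives the first assertion.

Let $|A|\le N$ and $y=P_Ax$. Every cell has at least $N$ points, so $\|Ex\|_\infty\le C_0N^{-1/p}\|x\|$ by (4.3). Hence $\|y\|_p\le(1+C_0)\|x\|$. Furthermore,
$$\|y\|\lesssim\|y\|_p+\sum_j\big(\|a_j(y)\|_1+\|b_j(y)\|_1\big)\le\|y\|_p+N^{-1/p'}\|y\|_1\le2\|y\|_p.\qquad\square$$

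We now estimate arbitrary projections. The use of Hadamard matrices for this purpose goes back to Sobczyk [16].

**Lemma 4.4** *Every projection $Q$ of $Y(J,N)$ onto the subspace of vectors supported on $\Omega^+$ has $\|Q\|\gtrsim J^\gamma$.*

*Proof* For $v,w\in\mathbb R^d$, let $[v,w]$ be the vector which is constant on cells and has $a_j=v$ and $b_j=w$ for every $j$. By (4.2) and Lemma 2.2,
$$\|[v,Tv]\|\lesssim J^{(1-\gamma)/2}\|v\|_p,\qquad\|[0,w]\|\lesssim J\|w\|_p.$$
Put $Vx=J^{-1}\sum_ja_j(x)$. Then $\|Vx\|_p\le C_0\|x\|$. If $x$ is supported on $\Omega^+$, then $b(x)=0$, and Lemma 2.2(3) gives
$$\|TVx\|_p\lesssim J^{-1}J^{(1-\gamma)/2}\big\|(Ta_j(x))_j\big\|_-\le J^{-(1+\gamma)/2}\|x\|.$$

Define operators on $\ell_p^d$ by $Fv=VQ[v,Tv]$ and $Gw=VQ[0,w]$. The estimates above show that
$$\|TF\|\lesssim J^{-\gamma}\|Q\|,\qquad\|G\|\lesssim J\|Q\|.$$
As $Q$ fixes $[v,0]=[v,Tv]-[0,Tv]$, we have $I=F-GT$.

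Each row of $W$ has $\ell_{p'}$-norm $d^{1/p'}$, so $|\operatorname{tr}(WM)|\le d^{1+1/p'}\|M\|$ for every operator $M$ on $\ell_p^d$. Since $T^{-1}=d^{-1/p'}W$ and $T=d^{-1/p}W$,
$$d=\operatorname{tr}(T^{-1}TF)-\operatorname{tr}(TG)\le d\,\|TF\|+d^{1-\kappa}\|G\|.$$
Thus $1\lesssim(J^{-\gamma}+Jd^{-\kappa})\|Q\|\le2J^{-\gamma}\|Q\|$. □

*Proof (Theorem 4.1 for $p<2$)* Choose $\gamma\ge\alpha$ as in Lemma 2.2, and set
$$J_m=\lceil m^{\alpha/\gamma}\rceil,\qquad Y_m=Y(J_m,2^m),\qquad X=\Big(\sum_{m\ge1}\oplus\,Y_m\Big)_{\ell_p}.$$
By Lemma 4.2, the natural basis of $X$ is almost greedy, with $\|\mathbf 1_A\|\approx|A|^{1/p}$.

By (4.2), $Y_m$ is the direct sum of $\ker E$, which is 2-complemented in $\ell_p(\Omega)$, and of two copies of $\ell_p^d(\ell_r^{J_m})$. Here $r=1$ if $p=1$, and $r=2$ otherwise. The spaces $\ell_r^J$ are uniformly isomorphic to uniformly complemented subspaces of $\ell_p$. Hence $X$ is isomorphic to an infinite dimensional complemented subspace of $\ell_p$. By Pełczyński's theorem [15, Theorem 2.a.3], it is isomorphic to $\ell_p$.

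Let $|A|\le n$. By Lemma 4.3, $P_A$ has norm $\lesssim1$ on $Y_m$ if $2^m\ge n$, and norm $\lesssim m^\alpha\lesssim(\log(en))^\alpha$ otherwise. So $\mathbf k(n)\lesssim(\log(en))^\alpha$.

Since $J_m\le m$ and $d\le2J_m^{2/\kappa}$, there is $\Gamma>1$ with $\dim Y_m\le\Gamma^m$ for all $m$. Given $n\ge\Gamma$, take the largest $m$ with $\Gamma^m\le n$. Choose a set $A$ of cardinality $n$ which meets the index set of $Y_m$ exactly in $\Omega^+$. The compression to $Y_m$ of any projection onto $X_A$ is a projection as in Lemma 4.4. Therefore
$$\boldsymbol\lambda(n)\gtrsim m^\alpha\gtrsim(\log(en))^\alpha.$$
The assertions about the Lebesgue constants follow from (1.1), (1.3) and $\mathbf L_{\rm lin}\le\mathbf L$. □

*Proof (Theorem 4.1 for $p>2$)* Construct $X$ as above with the exponent $p'$. The dual basis $(e_i^*)$ is a basis of $X^*=(\sum\oplus\,Y_m^*)_{\ell_p}\cong\ell_p$, and it has the same $\mathbf k(n)$. By (2.1),
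$$\Big\|\sum_{i\in A}e_i^*\Big\|\lesssim\sum_{k\le|A|}k^{-1/p'}\lesssim|A|^{1/p}.$$
Thus $(e_i)$ is *bidemocratic*: $\|\mathbf 1_A\|\,\|\sum_{i\in B}e_i^*\|\lesssim n$ for $|A|,|B|\le n$. The dual of a bidemocratic quasi-greedy basis is almost greedy [7, Theorem 5.4].

If $Q$ is a projection of $Y_m^*$ onto $\operatorname{span}[e_i^*:i\in\Omega^-]$, then $I-Q^*$ is a projection as in Lemma 4.4. Hence $\|Q\|\gtrsim m^\alpha$. We finish as before, with $\Omega^-$ in place of $\Omega^+$. □

*Remark 4.5* The obstruction extends to Lipschitz maps. Any map $R_A:X\to X_A$ satisfying (1.2), linear or not, is a retraction onto $X_A$. By a theorem of Lindenstrauss (see [4, Chapter 7]), a Lipschitz retraction onto a finite dimensional subspace yields a linear projection whose norm is at most the Lipschitz constant. So, for the bases of Theorem 4.1, every family $(R_A)_{|A|=n}$ satisfying (1.2) contains a map with Lipschitz constant $\gtrsim(\log(en))^\alpha$.

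## 5 The dependence on the weakness parameter

In view of (1.1) and Theorem 4.1, one might expect that $\mathbf L_{\rm lin}(n,t)\approx\boldsymbol\lambda(n)+t^{-1}$ for every almost greedy basis. This is false. Put $\omega_n=(\log(en))^{1/4}$.

**Theorem 5.1** *There is an almost greedy basis of a reflexive space such that $\omega_n\lesssim\boldsymbol\lambda(n)\lesssim\omega_n\log(e\omega_n)$ and*
$$\mathbf L_{\rm lin}(n,t)\gtrsim t^{-1}\omega_n\qquad\text{for }\omega_n^{-1}\le t\le1.$$

For $t=\omega_n^{-1}$ we thus have $\mathbf L_{\rm lin}(n,t)\gtrsim\omega_n^2$, while $\boldsymbol\lambda(n)+t^{-1}\lesssim\omega_n\log(e\omega_n)$.

We first describe the basis. By Kashin's theorem [14], for every $k$ there is an operator $T:\mathbb R^k\to\mathbb R^{2k}$ with $\|v\|_2\lesssim\|Tv\|_1\le\|v\|_2$, the constant being absolute. Let $Z_k$ consist of the vectors $z=(a_1,b_1,\dots,a_k,b_k)$ with $a_j\in\mathbb R^k$ and $b_j\in\mathbb R^{2k}$. Put $r_j=b_j-Ta_j$ and $a_{k+1}=0$, and define
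$$\|z\|=\sum_{j=1}^k\|a_j-a_{j+1}\|_2+\nu(r),\qquad\nu(r)=\sum_{j=1}^k\|r_j\|_2+\max_{l\le k}\Big\|\sum_{j\le l}r_j\Big\|_1.$$
Truncation after any pair $(a_j,b_j)$ is contractive, and on a single pair the norm is equivalent to $\|a_j\|_2+\|b_j\|_1$. Hence the $3k^2$ unit vectors form a basis of $Z_k$ with uniform constants.

Apply Lemma 2.1 to this basis, with $S=\ell_2$ and cells of sizes $2^{k^2+i}$, $1\le i\le3k^2$. We obtain a space $Y_k$ of dimension at most $2^{5k^2}$. The natural basis of the reflexive space $X=(\sum_k\oplus\,Y_k)_{\ell_2}$ is almost greedy, with $\|\mathbf 1_A\|\approx|A|^{1/2}$.

*Proof (The upper estimate in Theorem 5.1)* Define a Euclidean norm by $h(r)^2=\sum_K\|\sum_{j\in K}r_j\|_2^2$, where $K$ runs over the dyadic intervals of integers in $[1,k]$. There are $\ell\approx\log(ek)$ generations of such intervals, and every $[1,l]$ is a disjoint union of at most $\ell$ of them. Therefore
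$$\ell^{-1/2}h(r)\le\nu(r)\le\big(\sqrt k+\sqrt{2k\ell}\big)h(r).$$
The other summands of $Y_k$ are a copy of $\ell_1^k(\ell_2^k)$ and the Euclidean space $\ker E$. So the Banach–Mazur distance from $Y_k$ to a Euclidean space is $\lesssim\sqrt k\log(ek)$. The same bound then holds for $\lambda(F,Y_k)$, for every subspace $F$ of $Y_k$.

Given $|A|=n$, use this bound in the summands with $2^{k^2}<n$, where $\sqrt k\lesssim\omega_n$. In the other summands, $P_A$ has norm $\lesssim1$ by Lemma 2.1. Taking the direct sum of these projections gives $\boldsymbol\lambda(n)\lesssim\omega_n\log(e\omega_n)$. □

*Proof (The lower estimates in Theorem 5.1)* By (1.3) we may assume $n\ge32$. Take the largest $k$ with $2^{5k^2}\le n$, so that $\sqrt k\approx\omega_n$. Choose a set $A$ of cardinality $n$ which meets the index set of $Y_k$ exactly in the cells of the $a$-coordinates. Let $C>\mathbf L_{\rm lin}(n,t)$, and let $R_A$ satisfy (1.2). By (1.3), $Ct\gtrsim1$.

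Identify $Z_k$ with the vectors of $Y_k$ which are constant on cells. Let $Q:Z_k\to Z_k$ be $R_A$, followed by the restriction to $Y_k$ and by $E$. By Lemma 3.2, $Q$ is a projection onto $\{z:b_1=\dots=b_k=0\}$, and $\|Q\|\lesssim C$. A unit vector $z$ of a $b$-coordinate equals $|D|^{-1/2}\mathbf 1_D$, where $D$ is a cell disjoint from $A$ and $|D|\le n$. For such $z$, the last assertion of Lemma 3.2 gives
$$\|Qz\|\lesssim1+Ct\lesssim Ct.\tag{5.1}$$

As in Lemma 4.4, let $[v,w]$ have all $a_j=v$ and all $b_j=w$. Put
$$Vz=k^{-1}\sum_ja_j,\qquad Fv=VQ[v,Tv],\qquad Gw=VQ[0,w].$$
Then $I=F-GT$ on $\mathbb R^k$. On the range of $Q$ we have $r_j=-Ta_j$, hence $\|Vz\|_2\lesssim\|TVz\|_1\le\|z\|/k$. Since $\|[v,Tv]\|=\|v\|_2$, it follows that $|\operatorname{tr}F|\lesssim C$.

If $\delta_g$ is a unit vector of $\mathbb R^{2k}$, then $[0,\delta_g]$ is a sum of $k$ vectors satisfying (5.1). So $\|G\delta_g\|_2\lesssim Ct$. By Khintchine's inequality, with $\varepsilon$ uniformly distributed on $\{-1,1\}^k$,
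$$|\operatorname{tr}(GT)|\le\sum_g\|G\delta_g\|_2\|T^*\delta_g\|_2\lesssim Ct\,\mathbb E\|T\varepsilon\|_1\le Ct\sqrt k.$$
Thus $k\lesssim C(1+t\sqrt k)$. For $t\ge\omega_n^{-1}$ this gives $C\gtrsim t^{-1}\omega_n$. The case $t=1$, together with (1.3), gives $\boldsymbol\lambda(n)\gtrsim\omega_n$. □

We do not know whether the factor $\log(e\omega_n)$ can be removed.

## 6 Spaces with a symmetric basis

**Theorem 6.1** *Let $X$ be an infinite dimensional Banach space with a symmetric basis, and let $t\in(0,1]$. Then $\sup_n\mathbf L_{\rm lin}(n,t)<\infty$ for every almost greedy basis of $X$ if and only if $X$ is isomorphic to $c_0$ or to $\ell_2$.*

*Proof* By (1.3), we may replace $\mathbf L_{\rm lin}(n,t)$ by $\boldsymbol\lambda(n)$. In $\ell_2$ we can use orthogonal projections. In $c_0$ we can use $P_A$, since every quasi-greedy basis of $c_0$ is equivalent to the canonical one [6, Section 8]. If $X\cong\ell_p$ with $1\le p<\infty$, $p\ne2$, apply Theorem 4.1.

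Suppose that $X$ is isomorphic to none of these spaces. We renorm it so that it is a sequence space $S$ as in Sect. 2. By the Lindenstrauss–Tzafriri theorem [15, Theorem 2.a.10], if a normalized unconditional basis is not equivalent to the canonical basis of $c_0$ or of some $\ell_p$, then some permutation of it has a normalized block basis $(u_j)$ with uncomplemented closed span. Fix such a sequence in $X$. We claim that
$$\sup_m\lambda(\operatorname{span}[u_1,\dots,u_m],X)=\infty.\tag{6.1}$$

Suppose, on the contrary, that $Q_m$ are uniformly bounded projections onto these spaces. Let $\Pi_j=P_{\operatorname{supp}u_j}$. For $l\le m$, the operator $\sum_{j\le l}\Pi_jQ_m\Pi_j$ is the average over signs of
$$\Big(\sum_{j\le l}\varepsilon_j\Pi_j\Big)Q_m\Big(\sum_{j\le l}\varepsilon_j\Pi_j\Big),$$
so its norm is at most $\|Q_m\|$. For $j\le m$, the operator $\Pi_jQ_m\Pi_j$ is a projection onto $\mathbb Ru_j$. Along a subsequence of the $m$'s it converges, for every $j$, to a projection $Q_j'$. The partial sums of $\sum_jQ_j'$ are uniformly bounded, and they stabilize on finitely supported vectors. Hence they converge strongly to a projection onto $\overline{\operatorname{span}}[u_j]$. This contradiction proves (6.1).

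By Zippin's lemma [17], every block basis is a subsequence of a basis of the whole space. Let $(z_j)$ be a normalized basis of $X$ containing $(u_j)$. As $X\not\cong c_0$, the function $\varphi$ is unbounded, so we can choose cells with $\varphi(N_{j+1})\ge2\varphi(N_j)$. Lemma 2.1, with $S=Z=X$, gives an almost greedy basis of $Y=\ker E\oplus_1X$.

Let $A$ be the union of the cells corresponding to $u_1,\dots,u_m$. Any projection of $Y$ onto $Y_A$ compresses to a projection of $X$ onto $\operatorname{span}[u_1,\dots,u_m]$. By (6.1), $\boldsymbol\lambda(n)$ is unbounded for this basis.

It remains to identify $Y$. A space with a symmetric basis satisfies $X\cong X\oplus X$, and $X\cong X\oplus E(X)$ for every averaging projection $E$ [15, Proposition 3.a.5]. Therefore
$$Y\cong\ker E\oplus E(X)\oplus X\cong X\oplus X\cong X.\qquad\square$$

## References

1. Albiac, F., Ansorena, J.L., Berná, P.M.: New parameters and Lebesgue-type estimates in greedy approximation. Forum Math. Sigma **10**, e113 (2022)
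2. Albiac, F., Ansorena, J.L., Dilworth, S.J., Kutzarova, D.: Building highly conditional almost greedy and quasi-greedy bases in Banach spaces. J. Funct. Anal. **276**, 1893–1924 (2019)
3. Babenko, K.I.: On conjugate functions. Dokl. Akad. Nauk SSSR **62**, 157–160 (1948)
4. Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, vol. 1. American Mathematical Society, Providence (2000)
5. Berná, P.M., Blasco, Ó., Garrigós, G., Hernández, E., Oikhberg, T.: Lebesgue inequalities for Chebyshev thresholding greedy algorithms. Rev. Mat. Complut. **33**, 695–722 (2020)
6. Dilworth, S.J., Kalton, N.J., Kutzarova, D.: On the existence of almost greedy bases in Banach spaces. Stud. Math. **159**, 67–101 (2003)
7. Dilworth, S.J., Kalton, N.J., Kutzarova, D., Temlyakov, V.N.: The thresholding greedy algorithm, greedy bases, and duality. Constr. Approx. **19**, 575–597 (2003)
8. Dilworth, S.J., Kutzarova, D., Oikhberg, T.: Lebesgue constants for the weak greedy algorithm. Rev. Mat. Complut. **28**, 393–409 (2015)
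9. Dilworth, S.J., Mitra, D.: A conditional quasi-greedy basis of $l_1$. Stud. Math. **144**, 95–100 (2001)
10. Garrigós, G., Hernández, E., Oikhberg, T.: Lebesgue-type inequalities for quasi-greedy bases. Constr. Approx. **38**, 447–470 (2013)
11. Garrigós, G., Wojtaszczyk, P.: Conditional quasi-greedy bases in Hilbert and Banach spaces. Indiana Univ. Math. J. **63**, 1017–1036 (2014)
12. Jawerth, B., Rochberg, R., Weiss, G.: Commutator and other second order estimates in real interpolation theory. Ark. Mat. **24**, 191–219 (1986)
13. Kadets, M.I., Snobar, M.G.: Certain functionals on the Minkowski compactum. Mat. Zametki **10**, 453–457 (1971)
14. Kashin, B.S.: The widths of certain finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. **41**, 334–351 (1977)
15. Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces I. Springer, Berlin (1977)
16. Sobczyk, A.: Projections in Minkowski and Banach spaces. Duke Math. J. **8**, 78–106 (1941)
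17. Zippin, M.: A remark on bases and reflexivity in Banach spaces. Isr. J. Math. **6**, 74–79 (1968)
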